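# When Skipping Pays: The Exact Almost-Sure Rate of Federated Skip Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSkip passes $K$ models among clients at random and averages them every $\Delta$ rounds. It lies between FedAvg, which always averages, and Cross Training, which never does. We ask whether it can be faster than both. On quadratics it never beats full-participation FedAvg in expectation, so we study its almost-sure rate. We compute this rate exactly as $K\to\infty$, for any population of quadratic clients with a common minimizer and almost every learning rate. The Hessians need not commute. The rate has phase transitions when $\Delta$ is of order $\log K$. Skipping can be arbitrarily faster than FedAvg and is at most twice as slow. It can beat the better of FedAvg and Cross Training by a factor of at most $3/2$. Both constants are sharp. If the Hessians share no proper invariant subspace, no intermediate period beats the better extreme.

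## I. Introduction

FedSkip, proposed by Fan et al. [1], replaces most averaging steps of FedAvg [2] by a random scattering of the local models. Its motivation is that one model trained across the clients in turn, called Cross Training, does far better than models that stay on one client. In several experiments of [1], an intermediate skip period gives the best accuracy.

The accompanying theory does not explain this, since the period enters the bound of [1] explicitly only as a penalty. A sharper bound on the expected loss would not help on quadratics. There the mean of the FedSkip iterate equals the FedAvg iterate, so Jensen's inequality favors FedAvg.

However, the expected error is dominated by rare routes on which a model learns little. There are only $K$ models, so a sufficiently rare route is usually taken by none of them. A typical run can therefore behave very differently from the mean.

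We determine the typical behavior when the clients share a minimizer but differ in curvature. Let $\gamma$ and $\chi$ be the exponential rates per round of FedAvg and Cross Training. Theorem 1 gives the rate $R(\theta)$ of FedSkip when $(\log K)/\Delta\to\theta$. Theorem 2 deduces the sharp bounds

$$\tfrac12\gamma\le R(\theta)\le\tfrac32\max\{\gamma,\chi\}.$$

It also shows that beating both extremes requires Hessians that fail to commute and yet share a proper invariant subspace.

Section II discusses earlier work, and Section III sets up the question. Section IV states the results, Section V gives extremal examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Routing and Averaging

Random redistribution between aggregations also appears in RADFed [3] and federated daisy-chaining [4]. Sharp worst-case bounds are known for sequential federated learning [5] and for local SGD with reshuffling [6].

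For homogeneous stochastic convex optimization, Woodworth et al. [7] showed that the better of accelerated minibatch SGD and accelerated single-machine SGD is minimax optimal up to logarithms. Novoselov et al. [8] study that question under interpolation. Our comparison with two extremes is similar in spirit, but it concerns each individual population and has an exact constant.

For the Kaczmarz method, averaging is analyzed in mean square in [9], and a single chain is analyzed almost surely in [10]. We know of no earlier exact almost-sure rate for periodically averaged chains.

### B. Random Energy Models

The freezing mechanism that we use is that of Derrida's random energy model [11]. For scalar weights with random phases, the competition between mean, fluctuations and extreme terms goes back to Cook and Derrida [12]. It was established in [13], [14], and our formula has the same three-phase form.

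The closest matrix result is by Huang and Hanin [15]. They relate the top singular value of a sum of independent products of Gaussian matrices, in growing dimension, to a random energy model. We work in fixed dimension and allow any compactly supported law on positive definite contractions. Our summands are dependent and have nonzero mean. We also find the Lyapunov exponent obtained by multiplying such sums indefinitely.

## III. FedSkip as a Random Matrix Product

### A. Preliminary

There are $K\ge2$ models and $N\ge K$ clients with datasets of equal size. In each round the models are sent to $K$ distinct clients by a uniformly random injection, independently of other rounds. Each client takes $E$ gradient steps with learning rate $\eta$. Every $\Delta$ rounds, all models are replaced by their average.

Client $i$ has loss $F_i(w)=\frac12w^\top H_iw$ on $\mathbb R^d$, where the common minimizer has been moved to the origin. A visit to client $i$ multiplies a model by $A_i=(I-\eta H_i)^E$. Hence one period multiplies the server model by

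$$M=\frac1K\sum_{k=1}^K A_{\pi_\Delta(k)}\cdots A_{\pi_1(k)},\tag{1}$$

where $\pi_t$ is the injection of round $t$. We call $(\pi_t(k))_t$ the *route* of model $k$.

After $n$ periods the server holds $w_n=M_n\cdots M_1w_0$, with independent copies $M_i$ of $M$. The *almost-sure rate per round* is

$$r_{K,\Delta}=-\lim_{n\to\infty}\frac{\log\|M_n\cdots M_1\|}{n\Delta}=-\inf_n\frac{\mathbb E\log\|M_n\cdots M_1\|}{n\Delta}.\tag{2}$$

The limit exists almost surely, and the infimum is also a limit [16]. For almost every $w_0$, this is the decay rate of $\|w_n\|$.

By FedAvg we mean the version with full participation. By Cross Training we mean one model following a random route forever.

### B. Motivation

Take $d=1$, $K=N=2$, $A_1=1$ and $A_2=0.01$. With $\Delta=2$, the multiplier $M$ is $0.01$ or $0.50005$, each with probability $1/2$. Table I shows that the two notions of error rank the methods in opposite orders.

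**Table I.** Factor by which the error is multiplied per round.

| Method | Root mean square | Almost sure |
|---|---|---|
| FedAvg | **0.505** | 0.505 |
| FedSkip, $\Delta=2$ | 0.595 | 0.266 |
| Cross Training | 0.707 | **0.100** |

Here averaging hurts, because it mixes good models with bad ones. In higher dimension it can also help, because errors in different directions cancel. This leads to our question: *can a skip period exploit both effects, and by how much?*

## IV. Theoretical Analysis

### A. Notation and Assumptions

**Assumption 1 (Smooth convex quadratics).** The $H_i$ are symmetric, $0\preceq H_i\preceq LI$, and $0<\eta<1/L$.

Thus $aI\preceq A_i\preceq I$, where $a=(1-\eta L)^E>0$.

**Assumption 2 (Client population).** There is a probability law $\nu$ on $\{0\preceq H\preceq LI\}$ with positive definite mean. All $H_i$ lie in its support, and their empirical law converges weakly to $\nu$ as $K\to\infty$. The quantities $d,E,\eta,\nu$ stay fixed.

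This covers finitely many client types in fixed proportions and, almost surely, clients sampled independently from $\nu$.

Let $A=(I-\eta H)^E$ with $H\sim\nu$, and let $\bar A=\mathbb EA$. Let $B_t$ be a product of $t$ independent copies of $A$.

Since the Hessians are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal subspaces $V_j$ invariant under all of $\operatorname{supp}\nu$. We call these *blocks*. For $s\ge0$, define

$$\gamma_j=-\log\|\bar A|_{V_j}\|,\qquad \chi_j=-\lim_t\frac{\mathbb E\log\|B_t|_{V_j}\|}{t},\qquad \Lambda_j(s)=\lim_t\frac{\log\mathbb E\|B_t|_{V_j}\|^s}{t}.$$

Both limits are infima, by subadditivity. The function $\Lambda_j$ is convex, with $\Lambda_j(0)=0$. The population rates of FedAvg and Cross Training are $\gamma=\min_j\gamma_j>0$ and $\chi=\min_j\chi_j$.

For $\theta\ge0$, put

$$f_j(\theta)=\sup_{0<s\le2}\Big\{\theta-\frac{\theta+\Lambda_j(s)}s\Big\},\qquad \theta_j=\Lambda_j'(1+)-\Lambda_j(1)\ge0,$$

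$$R_j(\theta)=\begin{cases}f_j(\theta),&\theta\le\theta_j,\\ \min\{\gamma_j,f_j(\theta)\},&\theta\ge\theta_j,\end{cases}\qquad R(\theta)=\min_jR_j(\theta).\tag{3}$$

The two cases agree at $\theta_j$ by Lemma 1 below. Set $R_j(\infty)=\gamma_j$.

A sequence of periods $\Delta=\Delta(K)$ is *admissible* if $\Delta\to\infty$, $\Delta$ is bounded by a polynomial in $K$, and $(\log K)/\Delta$ tends to some $\theta\in[0,\infty]$.

### B. Convergence Analysis

We first record what the first two moments say. This statement holds for all $K$, $\Delta$ and $d$.

**Proposition 1.** Under Assumption 1, let $\bar A_K=N^{-1}\sum_iA_i$ and $\rho=\|\bar A_K\|$. Let $\bar w_n=\bar A_K^{n\Delta}w_0$ be the FedAvg iterate after $n\Delta$ rounds. Then $\mathbb Ew_n=\bar w_n$, and

$$\mathbb E\|w_n-\bar w_n\|^2\le\rho^{2n\Delta}\Big[\Big(1+\frac{\rho^{-\Delta}}{K-1}\Big)^n-1\Big]\|w_0\|^2.$$

So the expected loss of FedSkip is at least that of FedAvg. For bounded $\Delta$, FedSkip tracks FedAvg for $o(K)$ periods. Our main result treats growing periods.

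**Theorem 1 (Exact rate).** Let Assumptions 1 and 2 hold.

1. For every $\eta$ and every admissible sequence, $-\Delta^{-1}\log\|M\|\to R(\theta)$ in probability.
2. For all $\eta\in(0,1/L)$ outside a Lebesgue null set, every admissible sequence satisfies
$$\lim_{K\to\infty}r_{K,\Delta}=R(\theta).$$

The formula describes three regimes in each block. For short periods, $M$ is close to its mean and the rate is $\gamma_j$. Otherwise, the supremum at $s=2$ corresponds to the fluctuation of many routes. The supremum at $s<2$ corresponds to the few worst routes present.

**Theorem 2 (What skipping can gain).** Let Assumptions 1 and 2 hold.

**(a)** $R(0)=\chi$, and $R(\theta)=\gamma$ for all $\theta\ge\gamma$.

**(b)** For $0\le\theta\le\gamma$,
$$\frac{\gamma+\theta}2\le R(\theta)\le\chi+\frac\theta2.\tag{4}$$
Consequently $\frac12\gamma\le R(\theta)\le\frac32\max\{\gamma,\chi\}$ for all $\theta$. Neither constant can be improved, and there is no universal upper bound on $R(\theta)/\gamma$.

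**(c)** Suppose the Hessians commute. Then $R$ is nonincreasing, so $\gamma\le R\le\chi$. Let $a_j$ be the random scalar $A|_{V_j}$. Then $R_j(\theta)>\gamma_j$ exactly when
$$\theta<\theta_j=\mathbb E\Big[\frac{a_j}{\mathbb Ea_j}\log\frac{a_j}{\mathbb Ea_j}\Big].$$

**(d)** Suppose there is only one block. Then $R$ is nonincreasing on $[0,\theta_1]$ and nondecreasing on $[\theta_1,\infty]$. Its minimum is $-\Lambda_1(1)$ and its maximum is $\max\{\gamma,\chi\}$.

### C. Complexity Analysis

To leading order, reaching error $\varepsilon$ takes $\log(1/\varepsilon)/R(\theta)$ rounds. The choice $\Delta\sim(\log K)/\gamma$ keeps the round count of FedAvg. It uses only $\log(1/\varepsilon)/\log K$ aggregations, whatever the conditioning. Longer periods use at most twice the rounds of FedAvg.

## V. Examples

These examples prove the sharpness claims in Theorem 2. In each, $L=1$ and $a=(1-\eta)^E$, so $a\to0$ corresponds to thorough local training.

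### A. A Rare Feature

Let $d=1$, with $H=1$ with probability $q\in(0,1)$ and $H=0$ otherwise. Then

$$\Lambda(s)=\log(1-q+qa^s),\qquad\gamma\le-\log(1-q).$$

As $a\to0$, the threshold $\theta_1$ tends to $-\log(1-q)$. Fix $\theta<-\log(1-q)$. For each $s\in(0,2]$,

$$\liminf_{a\to0}R(\theta)\ge\theta+\frac{-\log(1-q)-\theta}{s}.$$

Letting $s\to0$ shows that $R(\theta)\to\infty$. The gain over FedAvg is therefore unbounded.

### B. Dense Features

Let $H=uu^\top$, with $u$ uniform on the unit sphere of $\mathbb R^m$ and $m\ge4$. There is one block, and $\bar A=(1-\frac{1-a}m)I$.

For a unit vector $v$, rotation invariance makes $\|B_tv\|^2$ a product of independent copies of $1-(1-a^2)u_1^2$. Since $u_1^2\sim\mathrm{Beta}(\frac12,\frac{m-1}2)$,

$$\gamma\ge\frac{1-a}m,\qquad \chi\le\frac12\,\mathbb E\frac{u_1^2}{1-u_1^2}=\frac1{2(m-3)}.\tag{5}$$

Together with (4), this gives $\chi/\gamma\to1/2$ as $a\to0$ and $m\to\infty$. Both sides of (4) are then tight, and so are the constant $1/2$ and the threshold in (a).

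Strict Jensen also gives $-\Lambda(1)<\chi$. For large $m$ and small $a$, the period $(\log K)/\theta_1$ is thus strictly worse than both extremes.

### C. Dense and Rare Features Together

Take the direct sum of the two populations, with $q=1/(2m)$, and choose $\theta=q<-\log(1-q)$. FedAvg is limited by the rare feature, and Cross Training by the dense block:

$$\max\{\gamma,\chi\}\le\max\Big\{-\log(1-q),\frac1{2(m-3)}\Big\}=\frac1{2(m-3)}.$$

As $a\to0$, the rate of FedSkip on the rare feature tends to infinity. Applying (4) and (5) to the dense block gives

$$\liminf_{a\to0}R(q)\ge\frac12\Big(\frac1m+\frac1{2m}\Big)=\frac3{4m}.$$

The ratio of these two bounds is $\frac32\cdot\frac{m-3}m$, which tends to $3/2$.

## VI. Conclusion

For quadratic clients with a common minimizer, skipping starts to change the rate only at periods of order $\log K$. Beyond that point it can gain without bound over FedAvg, but by at most $3/2$ over the better of its two extremes.

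The rate formula is asymptotic in $K$ at fixed dimension, uses exact local gradients, and compares methods at equal $\eta$ and $E$. If the quadratic clients have different minimizers, the difference of two runs with the same routes still evolves by (1). Then $R$ is the rate at which the initialization is forgotten. It does not describe the remaining bias.

## Appendix

### A. Additional Notations

Let $X_t$ be the matrix product along one route of length $t$. Its factors are independent draws from the empirical law. For fixed $t$, it converges in law to $B_t$ as $K\to\infty$.

All matrices are block diagonal, so it suffices to prove Theorem 1 in each block. In Appendices B and C we fix one block and drop the index $j$, writing $\theta_c$ for $\theta_j$. Only $\det M$ always refers to the full matrix. Put

$$g(s,\theta)=\theta-\frac{\theta+\Lambda(s)}s.$$

The map $x\mapsto(1-\eta x)^E$ is injective on $[0,L]$. Hence the matrices $A$, like the Hessians, share no proper nonzero invariant subspace of the block.

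If $A$ is deterministic on the block, then $M=\bar A^\Delta$, $\Lambda(s)=-\gamma s$ and $R\equiv\gamma$, so the theorem holds. We assume from now on that $A$ is not deterministic. Constants may depend on all fixed parameters, but not on $K$ or on the vectors involved.

### B. Proof of Theorem 1

We state the lemmas first and prove them in Appendix C. The first three give upper bounds on $M$.

**Lemma 1 (The formula).**

(i) $-\Lambda(1)\le\gamma\le-\Lambda(2)$, and $\theta_c\le\gamma$.

(ii) The supremum defining $f(\theta)$ may be restricted to $s\le1$ if $\theta\le\theta_c$, and to $1\le s\le2$ if $\theta\ge\theta_c$.

(iii) $f(0)=\chi$, $f$ is continuous on $(0,\infty)$, and $(\gamma+\theta)/2\le f(\theta)\le\chi+\theta/2$.

**Lemma 2 (Variance under scattering).** Let $\phi$ map routes of any fixed length to a Euclidean space. Its average over the $K$ routes has variance at most $\operatorname{Var}(\phi)/(K-1)$.

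**Lemma 3 (Moments).** Let $\mu_s=\mathbb E\|X_\Delta\|_F^s$ and $\tau_s=(K\mu_s)^{1/s}/K$. Then

$$(\mathbb E\|M\|^s)^{1/s}\le\tau_s\quad(0<s\le1),\qquad \mathbb E\|M-\bar A_K^\Delta\|\le4\tau_s\quad(1\le s\le2).$$

Along an admissible sequence with $\theta<\infty$, we have $\tau_s\le e^{-\Delta(g(s,\theta)-o(1))}$.

The next four show that slow routes occur and that their contributions do not cancel.

**Lemma 4 (Nondegeneracy).** There are $\ell\ge1$ and $c_0\in(0,1)$ such that, for all large $K$, unit vectors $e$, vectors $v$ and reals $z$,

$$\mathbb P\big(|\langle e,X_\ell v\rangle-z|\ge c_0\|v\|\big)\ge c_0.$$

**Lemma 5 (Anti-concentration).** Let $y_1,\dots,y_K$ be fixed vectors, at least $G>0$ of which have norm at least $u>0$. Let $Z_k$ be the product along the route of model $k$ over $2\ell$ rounds. For all large $K$, unit $e$ and $h\ge0$,

$$\mathbb P\Big(\Big|\sum_k\langle e,Z_ky_k\rangle\Big|\le h\Big)\le\frac{C(1+h/u)}{\sqrt G}.$$

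**Lemma 6 (Slow routes).** Let $0<\theta<\infty$ and $\varepsilon>0$. There are $\alpha\ge0$ and $0\le\beta<\theta$ with $2\alpha+\beta+\theta\le2f(\theta)+\varepsilon$ such that, for all large $K,t$ and unit $v$,

$$\mathbb P(\|X_tv\|\ge e^{-t\alpha})\ge e^{-t\beta}.$$

**Lemma 7 (One period).** Along an admissible sequence, for all large $K$ and unit $e,v$,

$$\mathbb P(|\langle e,Mv\rangle|\le a^\Delta/K)\le C/\sqrt K.\tag{6}$$

If $\theta<\infty$, then for each $\varepsilon>0$ there is $c>0$ such that, for all large $K$ and unit $e,v$,

$$\mathbb P\big(|\langle e,Mv\rangle|\le e^{-\Delta(f(\theta)+\varepsilon)}\big)\le K^{-c}.\tag{7}$$

The last lemma controls the rare periods in which $M$ is nearly singular. It is the only source of the null set.

**Lemma 8 (Exceptional periods).** For all $\eta$ outside a null set, every polynomially bounded sequence of periods satisfies $\mathbb E(\log|\det M|)^2\le\Delta^2K^{o(1)}$.

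**Proof of the theorem.** In each of two cases we prove part 1, the bound $\liminf r_{K,\Delta}\ge R(\theta)$, and the following claim. For every $\varepsilon>0$ there are $c>0$ and $n=n(K)$ such that, for all large $K$ and unit $v$,

$$\mathbb P\big(\|M_n\cdots M_1v\|<e^{-n\Delta(R(\theta)+\varepsilon)}\big)\le K^{-c}.\tag{8}$$

By (2) and Jensen's inequality, every $s>0$ satisfies

$$r_{K,\Delta}\ge-\Delta^{-1}\log(\mathbb E\|M\|^s)^{1/s}.\tag{9}$$

Write $\rho=\|\bar A_K\|$ on the block, so that $\rho\to e^{-\gamma}$.

*Case 1: either $\theta=\infty$, or $\theta_c\le\theta<\infty$ and $f(\theta)>\gamma$.* Here $R(\theta)=\gamma$. For some $c_1>0$ and all large $K$,

$$\mathbb E\|M-\bar A_K^\Delta\|\le K^{-2c_1}\rho^\Delta.$$

For finite $\theta$ this follows from Lemmas 1(ii) and 3. For $\theta=\infty$, use $\tau_2\le\sqrt{d/K}$ and $\rho^\Delta\ge a^\Delta=K^{-o(1)}$. Part 1 and the lower bound on $r_{K,\Delta}$ follow from Markov's inequality and (9).

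Take $n=\lceil\log K\rceil$. With probability at least $1-nK^{-c_1}$, each of $M_2,\dots,M_n$ is within $K^{-c_1}\rho^\Delta$ of $\bar A_K^\Delta$. On that event,

$$\|M_n\cdots M_2\|\ge\rho^{(n-1)\Delta}\big(2-(1+K^{-c_1})^{n-1}\big)\ge\tfrac12\rho^{(n-1)\Delta}.$$

Let $e$ be a top right singular vector of this product. It is independent of $M_1$. By (6), outside a further event of probability $C/\sqrt K$,

$$\|M_n\cdots M_1v\|\ge\tfrac12\rho^{(n-1)\Delta}a^\Delta/K=e^{-n\Delta(\gamma+o(1))}.$$

This proves (8).

*Case 2: all other $\theta$.* Here $R(\theta)=f(\theta)$. If $\theta\le\theta_c$, use Lemma 3 with an $s\le1$ for which $g(s,\theta)$ is arbitrarily close to $f(\theta)$. If $\theta\ge\theta_c$, then $f(\theta)\le\gamma$, and the best $s\in[1,2]$ gives

$$\mathbb E\|M\|\le\rho^\Delta+4\tau_s\le e^{-\Delta(f(\theta)-o(1))}.$$

Either way, Markov's inequality gives the upper bound on $\|M\|$ in part 1, and (9) gives the lower bound on $r_{K,\Delta}$. Inequality (7) gives the other half of part 1, and it gives (8) with $n=1$.

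*Conclusion.* Take $\eta$ outside the null set of Lemma 8. All singular values of the full matrix $M$ are at most $1$, so $\|Mv\|\ge|\det M|\,\|v\|$. Use this on the event in (8) and apply Cauchy–Schwarz. Uniformly in unit $v$,

$$-\mathbb E\log\|M_n\cdots M_1v\|\le n\Delta\big(R(\theta)+\varepsilon+K^{-c/2+o(1)}\big).$$

Apply this conditionally to successive groups of $n$ periods. By (2), $\limsup r_{K,\Delta}\le R(\theta)+\varepsilon$, which proves part 2. ∎

### C. Proofs of the Lemmas

**Proof of Lemma 1.** Since $\mathbb EB_t=\bar A^t$, we have $\Lambda(1)\ge-\gamma$. Since $A^2\preceq A$, we have $\mathbb E\|Av\|^2\le e^{-\gamma}\|v\|^2$. Thus $\mathbb E\|B_t\|_F^2\le de^{-\gamma t}$ and $\Lambda(2)\le-\gamma$. Convexity then gives $\theta_c\le\Lambda(2)-2\Lambda(1)\le\gamma$.

The supporting line of $\Lambda$ at $1$ reads $\Lambda(s)\ge s\Lambda(1)+(s-1)\theta_c$. Therefore

$$g(s,\theta)\le g(1,\theta)+(1-1/s)(\theta-\theta_c),$$

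which proves (ii).

The quantity $\Lambda(s)/s=\inf_tt^{-1}\log(\mathbb E\|B_t\|^s)^{1/s}$ is nondecreasing in $s$. Exchanging the infima over $s$ and $t$ gives $\inf_{s>0}\Lambda(s)/s=-\chi$. Hence $f(0)=\chi$ and $f(\theta)\le\chi+\theta/2$. Taking $s=2$ gives the lower bound. Finally, $f$ is finite and convex, so it is continuous on $(0,\infty)$. ∎

**Proof of Lemma 2.** Given the client of one model in a round, the client of another is uniform among the remaining $N-1$. This symmetric kernel has eigenvalue $1$ on constants and $-1/(N-1)$ on their orthogonal complement.

For whole routes the kernel is a tensor power. On centered functions its eigenvalues are $(-1/(N-1))^i$ with $i\ge1$, and all are at most $(K-1)^{-2}$. So the covariance between two routes is at most $\operatorname{Var}(\phi)/(K-1)^2$. The variance of the average is at most

$$\operatorname{Var}(\phi)\Big(\frac1K+\frac1{K(K-1)}\Big)=\frac{\operatorname{Var}(\phi)}{K-1}.\qquad∎$$

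**Proof of Lemma 3.** The first bound follows from subadditivity of $x\mapsto x^s$.

The second is of von Bahr–Esseen type [17]. Split each route product according to whether its Frobenius norm exceeds $T=(K\mu_s)^{1/s}$. The small part has second moment at most $T^{2-s}\mu_s=T^2/K$. By Lemma 2, its centered average has expected norm at most $2T/K$. The large part has expected norm at most $T^{1-s}\mu_s=T/K$, so its centered average also contributes at most $2T/K$.

For each fixed $b$, we have $\mu_s\le d^{s/2}(\mathbb E\|X_b\|^s)^{\lfloor\Delta/b\rfloor}$. Letting $K\to\infty$ and then $b\to\infty$ gives $\limsup\Delta^{-1}\log\mu_s\le\Lambda(s)$. This is the last claim. ∎

**Proof of Lemma 4.** We use a Perron–Frobenius argument for positive maps, as in [18]. On symmetric matrices, define $\Phi(Q)=\mathbb E[AQA]$. This map is self-adjoint for the trace inner product. It is positive definite, because

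$$\langle Q,\Phi(Q)\rangle=\mathbb E\|A^{1/2}QA^{1/2}\|_F^2.$$

Let $\lambda$ be its top eigenvalue. Then $\lambda^{-n}\Phi^n$ converges to the orthogonal projection $\Pi$ onto the top eigenspace. In particular, $\Pi$ preserves positive semidefiniteness.

Let $Q\succeq0$ lie in that eigenspace and let $x\in\ker Q$. Then $\mathbb E[(Ax)^\top Q(Ax)]=\lambda x^\top Qx=0$. So $\ker Q$ is invariant under every $A$ in the support, and hence $Q=0$ or $Q\succ0$.

Positive semidefinite matrices span the symmetric ones, so the eigenspace contains some $Q_0\succ0$. For unit $v$ we have $\langle\Pi(vv^\top),Q_0\rangle=v^\top Q_0v>0$, and therefore $\Pi(vv^\top)\succ0$. By compactness, there are $n$ and $\kappa>0$ with $\Phi^n(vv^\top)\succeq\kappa I$ for all unit $v$.

Put $\ell=2n+1$ and write $B_\ell=UAW$, where $U$ and $W$ have $n$ factors each. Let $D=A-A'$, with $A'$ an independent copy. Conditioning on $U,W$ gives, for unit $e,v$,

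$$\operatorname{Var}\langle e,B_\ell v\rangle\ge\tfrac12\mathbb E\langle e,UDWv\rangle^2=\tfrac12\mathbb E\operatorname{tr}\big[D\,\Phi^n(ee^\top)\,D\,\Phi^n(vv^\top)\big]\ge\tfrac12\kappa^2\,\mathbb E\|D\|_F^2>0.$$

The moments of $X_\ell$ converge to those of $B_\ell$. So for some $c_0\in(0,1)$ and all large $K$, the variable $\xi=\langle e,X_\ell v\rangle$ has variance at least $5c_0$, uniformly in unit $e,v$. As $|\xi|\le1$, it suffices to consider $|z|\le1$. Then

$$5c_0\le\mathbb E(\xi-z)^2\le c_0^2+4\,\mathbb P(|\xi-z|\ge c_0),$$

and the claim follows by scaling $v$. ∎

**Proof of Lemma 5.** We may assume $G\ge2$. Form $J=\lfloor G/2\rfloor$ disjoint pairs among the models with $\|y_k\|\ge u$. For a pair $(k,k')$, write $Z_k=UW$ and $Z_{k'}=U'W'$, where $W,W'$ cover the first $\ell$ rounds. Set

$$x=Wy_k,\qquad x'=W'y_{k'},\qquad\xi=\langle e,(U-U')(x-x')\rangle.$$

Call the pair *good* if $|\xi|\ge c_0^2u$.

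Suppose first that the two routes are independent, and condition on $U,W$. Lemma 4 applied to $W'$ gives $\|x-x'\|\ge c_0u$ with probability at least $c_0$. Given also $W'$, Lemma 4 applied to $U'$ gives $|\xi|\ge c_0\|x-x'\|$ with probability at least $c_0$. The pair is then good with probability at least $c_0^2$.

Any four actual routes are distributed as independent routes conditioned never to meet. Over $2\ell$ rounds, this conditioning changes the law by at most $12\ell/K$ in total variation. So each pair is good with probability at least $c_0^2/2$, and the indicators of two pairs have covariance $O(1/K)$. The number of good pairs thus has variance $O(J)$. It is at least $c_0^2J/4$ except with probability $O(1/J)$.

Now toss an independent fair coin for each pair. On heads, exchange the last $\ell$ clients of its two models. This preserves the joint law of all routes. In the identity

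$$\langle e,Ux+U'x'\rangle=\tfrac12\langle e,(U+U')(x+x')\rangle+\tfrac12\xi,$$

the exchange changes only the sign of $\xi$. So the sum in the lemma has the law of $S+\frac12\sum_p\epsilon_p\xi_p$, where the $\epsilon_p$ are fair signs independent of $S$ and the $\xi_p$.

Erdős's theorem [19] states that a sum of $n$ numbers of modulus at least $\sigma$, with independent fair signs, lies in a given open interval of length $2\sigma$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Apply it to the signs of the good pairs, conditionally on everything else, with $\sigma=c_0^2u/2$. The interval $[-h,h]$ is covered by $O(1+h/u)$ such intervals. ∎

**Proof of Lemma 6.** We join long segments by short ones that realign the vector. This device is standard for irreducible matrix products [20].

Fix $\delta\in(0,\theta/2)$ and put $\theta'=\theta-2\delta$. For a length $b$ and integers $1\le i\le\lfloor b\log(1/a)\rfloor+1$, let $p_i=\mathbb P(\|B_b\|>e^{-i})$. Discard the indices with $p_i=0$, and define

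$$\alpha_i=\frac{i+\log(1/c_0)}{b+\ell},\qquad\beta_i=\frac{\log(2/(c_0p_i))}{b+\ell}.$$

By weak convergence, $\mathbb P(\|X_b\|>e^{-i})\ge p_i/2$ for large $K$. Consider $b+\ell$ rounds and condition on the product of the last $b$. Apply Lemma 4 to the first $\ell$ rounds, with $z=0$ and $e$ a top right singular vector of that product. For every unit $v$ this gives

$$\mathbb P\big(\|X_{b+\ell}v\|\ge e^{-(b+\ell)\alpha_i}\big)\ge e^{-(b+\ell)\beta_i}.\tag{10}$$

Since $a^b\le\|B_b\|\le1$, every $s\in[0,2]$ satisfies

$$e^{b\Lambda(s)}\le\mathbb E\|B_b\|^s\le\sum_ip_ie^{-(i-1)s}.$$

The sum has $O(b)$ terms and $\Lambda\le0$. So for $b$ large enough, and all $s\in[0,2]$,

$$\min_i(s\alpha_i+\beta_i)\le-\Lambda(s)+\delta\le\theta'+s\big(f(\theta')-\theta'\big)+\delta.$$

The second inequality is the definition of $f(\theta')$.

The right side is affine in $s$. By the minimax theorem, there is one convex combination $(\alpha_0,\beta)=\sum_i\lambda_i(\alpha_i,\beta_i)$ for which $s\alpha_0+\beta$ is at most the right side for all $s\in[0,2]$. Taking $s=0$ and $s=2$ gives

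$$\beta\le\theta-\delta,\qquad2\alpha_0+\beta+\theta\le2f(\theta')+3\delta.$$

Divide the $t$ rounds into $\lfloor\lambda_it/(b+\ell)\rfloor$ segments of each type $i$ and $O(1)$ remaining rounds. Apply (10) conditionally to each segment. With probability at least $e^{-t\beta}$, we get $\|X_tv\|\ge a^{O(1)}e^{-t\alpha_0}$. Set $\alpha=\alpha_0+\delta$. By continuity of $f$, the lemma holds when $\delta$ is small enough. ∎

**Proof of Lemma 7.** Start all models at $v$, and let $y_k$ be model $k$ after $\Delta-2\ell$ rounds. Then $K\langle e,Mv\rangle=\sum_k\langle e,Z_ky_k\rangle$, with the $Z_k$ independent of the $y_k$. Lemma 5 with $G=K$ and $u=h=a^\Delta$ gives (6).

For (7), put $h=Ke^{-\Delta(f(\theta)+\varepsilon)}$. Given $u>0$, let $p=\mathbb P(\|y_1\|\ge u)$. By Lemma 2 and Chebyshev's inequality, at least $Kp/2$ models have norm at least $u$, except with probability $8/(Kp)$. By Lemma 5, the probability in (7) is at most

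$$\frac8{Kp}+\frac{C'(1+h/u)}{\sqrt{Kp}}.\tag{11}$$

If $\theta>0$, take $\alpha,\beta$ from Lemma 6 and $u=e^{-\Delta\alpha}$. Then $Kp\ge e^{\Delta(\theta-\beta-o(1))}$, and

$$\frac h{u\sqrt{Kp}}\le\exp\Big(\Delta\Big[\alpha+\frac{\beta+\theta}2-f(\theta)-\varepsilon+o(1)\Big]\Big)\le e^{-\Delta(\varepsilon/2-o(1))}.$$

Since $\Delta$ is of order $\log K$, (11) is at most $K^{-c}$.

If $\theta=0$, then $f(\theta)=\chi$. We use Furstenberg's law of large numbers in the following form [21]: for a compactly supported law on invertible matrices that act irreducibly, $b^{-1}\mathbb E\log\|B_bv\|\to-\chi$ uniformly in unit $v$.

Fix $b$ with $\sup_{\|v\|=1}\mathbb E[-\log\|B_bv\|]<b(\chi+\varepsilon/8)$. By weak convergence and compactness, the same holds for $X_b$ when $K$ is large. Iterating gives $\mathbb E[-\log\|y_1\|]\le\Delta(\chi+\varepsilon/4)$ for large $K$.

Take $u=e^{-\Delta(\chi+\varepsilon/2)}$. Since $-\log\|y_1\|\ge0$, Markov's inequality bounds $p$ below by a positive constant. Also $h/u=Ke^{-\Delta\varepsilon/2}\to0$. Hence (11) is $O(K^{-1/2})$. ∎

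**Proof of Lemma 8.** For fixed routes, $\det M$ is a polynomial in $\eta$ of degree at most $dE\Delta$, and it equals $1$ at $\eta=0$. Write it as $\prod_i(1-\eta z_i)$ with $z_i\in\mathbb C$. On $(0,1/L)$ we have $|\det M|\le1$, so

$$\big|\log|\det M|\big|\le\sum_i\log^+\frac1{|1-\eta z_i|}.$$

If $|z|\le L/2$, then $|1-\eta z|\ge1/2$. Otherwise $|1-\eta z|\ge\frac L2|\eta-\operatorname{Re}(1/z)|$. So for each finite $p$, every summand has $L^p(0,1/L)$ norm bounded independently of $z_i$.

Let $D_{K,\Delta}(\eta)=\Delta^{-2}\mathbb E(\log|\det M|)^2$. The inequalities of Minkowski and Jensen give $\int_0^{1/L}D_{K,\Delta}^p\,d\eta\le C_p$ for all $p\ge1$, uniformly in $K$ and $\Delta$. For each integer $k\ge1$, it follows that

$$\operatorname{Leb}\Big\{\eta:\max_{\Delta\le K^k}D_{K,\Delta}(\eta)>K^{1/k}\Big\}\le C_pK^{k-p/k}.$$

This is summable in $K$ when $p$ is large. Apply Borel–Cantelli, and take the union of the resulting null sets over $k$. ∎

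### D. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** The clients along one route are independent and uniform. So $\mathbb EM=\bar A_K^\Delta$ and $\mathbb Ew_n=\bar w_n$.

Since $A_i^2\preceq A_i$, we have $\mathbb E\|X_\Delta v\|^2\le\rho^\Delta\|v\|^2$. Let $v_n=\mathbb E\|w_n-\bar w_n\|^2$. Lemma 2 gives

$$v_{n+1}\le\rho^{2\Delta}v_n+\frac{\rho^\Delta}{K-1}\big(v_n+\rho^{2n\Delta}\|w_0\|^2\big).$$

Thus in each period, $v_n+\rho^{2n\Delta}\|w_0\|^2$ is multiplied by at most $\rho^{2\Delta}+\rho^\Delta/(K-1)$. As $v_0=0$, the bound follows. ∎

**Proof of Theorem 2.** By (3) and Lemma 1(iii), every block satisfies $R_j(0)=\chi_j$ and

$$\min\Big\{\gamma_j,\frac{\gamma_j+\theta}2\Big\}\le R_j(\theta)\le\chi_j+\frac\theta2.$$

Minimizing over $j$ gives $R(0)=\chi$ and (4). It also gives $R(\theta)\ge\gamma$ for $\theta\ge\gamma$. A block with $\gamma_j=\gamma$ has $\theta_j\le\gamma$ by Lemma 1(i), so $R_j(\theta)\le\gamma$ for such $\theta$. This proves (a).

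Together, (a) and (4) give $\gamma/2\le R(\theta)\le\chi+\gamma/2\le\frac32\max\{\gamma,\chi\}$ for all $\theta$. Section V proves the remaining claims of (b).

The function $g_j(s,\theta)$ is nonincreasing in $\theta$ for $s\le1$ and nondecreasing for $s\ge1$. By Lemma 1(ii), $R_j$ is therefore nonincreasing on $[0,\theta_j]$ and nondecreasing on $[\theta_j,\infty]$, with $R_j(\theta_j)=-\Lambda_j(1)$. This proves (d).

If the Hessians commute, each block is one-dimensional and $\Lambda_j(s)=\log\mathbb Ea_j^s$. This gives the stated formula for $\theta_j$. It also gives $-\Lambda_j(1)=\gamma_j$, so $R_j=\gamma_j$ on $[\theta_j,\infty]$ and $R_j$ is nonincreasing throughout. For $\theta<\theta_j$, we have $\partial_sg_j(1,\theta)=\theta-\theta_j<0$. Hence $R_j(\theta)>g_j(1,\theta)=\gamma_j$, which proves (c). ∎
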